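# Sharp Bounds on Chaos in an Excitatory-Inhibitory Neural Pair with Piecewise Linear Activation and Zero Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how chaotic a pair of neurons, one excitatory and one inhibitory, can be when time is discrete, the activation is saturating linear and both thresholds are zero. When the weight matrix is singular, the pair reduces to an interval map and is no more chaotic than the full tent map. For general weights, the topological entropy is shown to have supremum $\log(1+\sqrt2)$, which is not attained. Entropy above $\log 2$ can occur only in an explicit parameter region, where the quiescent state is asymptotically stable. In contrast, for all gains and weights, almost every initial state has Lyapunov exponent at most $\log 2$. Both bounds fail if the neurons may have separate thresholds. For $N$ neurons with arbitrary thresholds, the sharp bound on the exponent of almost every state is $\log(2N-1)$.

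## 1. Introduction

A neural circuit that never settles down keeps producing new patterns of activity. This has long been proposed as a resource for memory search and sequence generation, and it is natural to ask how much of it a given circuit can supply. There are two standard measures. The *topological entropy* is the growth rate of the number of distinguishable activity sequences. The *Lyapunov exponent* of a randomly chosen initial state is the rate at which small errors grow in an actual run.

Two neurons are enough for chaos. Wang [2] proved this for a sigmoidal excitatory-inhibitory pair, and related two-neuron maps are studied in [3, 4]. Sinha [1] considered the pair with piecewise linear activation. When its weight matrix is singular, he reduced it to a one-dimensional map, which includes the full tent map, with exponent $\log 2$. For nonsingular weights he found the fixed points and reported simulations suggesting similar behavior. Planar piecewise linear maps can, however, be much richer than their one-dimensional counterparts; see, for example, [5].

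General upper bounds are available. Entropy is controlled by the growth of length or of the number of linear pieces [6–8], and pieces have been counted for neural networks in [9, 10], with an application to entropy in [11]. For the pair, a segment can be folded into three segments in one step, so this method gives $\log 3$ for both measures of chaos. To my knowledge, nothing sharper was known for nonsingular weights.

The present work closes the gap between $\log 2$ and $\log 3$ for zero thresholds, the default setting of [1]. The two measures turn out to have different limits. The entropy can come arbitrarily close to $\log(1+\sqrt2)$, whereas the Lyapunov exponent of almost every state is at most $\log 2$.

Section 2 describes the model and relates both measures to the stretching of curves. Section 3 treats the entropy of the pair, one parameter range at a time, and Section 4 treats its Lyapunov exponent. Thresholds and larger networks are considered in Section 5. The last section notes a consequence for sequence generation and some open questions.

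## 2. Piecewise Linear Neural Pair

Let $\sigma(s)=\min\{1,\max\{0,s\}\}$. The firing rates $x$ and $y$ of the excitatory and inhibitory neurons form a point of $Q=[0,1]^2$, which is updated by

$$F(x,y)=(\sigma(p),\sigma(q)),\qquad p=a(x-ky),\quad q=b(x-k'y). \tag{1}$$

The gains $a,b$ and the relative inhibitory weights $k,k'$ are arbitrary positive numbers. Write $W$ for the linear map $(x,y)\mapsto(p,q)$. Then $\det W=ab(k-k')$, and

$$p=\frac ab\,q+a(k'-k)\,y. \tag{2}$$

Each of $p,q$ lies in one of $(-\infty,0]$, $(0,1)$, $[1,\infty)$. This divides $Q$ into nine convex regions, some possibly empty, on each of which $F$ is affine. Four of them will be called *live*.

- **Region $I$:** $0<p<1$, $0<q<1$. Here $F=W$, with values in the open square.
- **Region $B$:** $0<p<1$, $q\le0$. The image is on the bottom edge.
- **Region $T$:** $0<p<1$, $q\ge1$. The image is on the top edge.
- **Region $R$:** $p\ge1$, $0<q<1$. The image is on the right edge.

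The other five are mapped to a corner or into the left edge, and the left edge is mapped to the origin.

The *word* of a state lists the regions visited by its orbit. A word is live if all its letters are. Within an interval $J$ of an edge, the points with a given word of length $n$ form an interval, possibly a single point, called an *$n$-cylinder*. On a cylinder $F^n$ is affine, and $F^{n+1}$ is constant unless the word is live. Since $F$ has Lipschitz constant at most $\|W\|$,

$$\operatorname{length}(F^{n+1}J)\le \sqrt2\,\|W\|\cdot\#\{\text{live words of length $n$ occurring in }J\}. \tag{3}$$

Images of curves are always regarded as paths, so lengths count repeated passages. Put $L_n=\operatorname{length}(F^n\partial Q)$.

Two states are $(n,\varepsilon)$-separated if their orbits are more than $\varepsilon$ apart, in the maximum norm, at some time less than $n$. If $s_n(\varepsilon)$ is the largest number of pairwise separated states, the topological entropy and the Lyapunov exponent are

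$$h=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log s_n(\varepsilon),\qquad \lambda(z)=\limsup_{n\to\infty}\frac1n\log\|DF^n(z)\|.$$

All these derivatives exist for almost every $z$, and $\lambda=-\infty$ is allowed.

**Lemma 1.** *If $L_n=O(\kappa^n)$ with $\kappa>1$, then $h\le\log\kappa$.*

*Proof.* Classify states by the first time $j$ at which their orbit is on $\partial Q$, taking $j=n$ if this does not happen earlier. For $j\ge1$, the states of class $j$ follow $W$ before time $j$. They lie in the unit ball of the norm $\max_{i<j}|W^iz|_\infty$. The unit ball of any norm on the plane can be covered by $(1+4/\varepsilon)^2$ sets of diameter at most $\varepsilon$.

Next, cut $\partial Q$ into at most $1+(L_0+\dots+L_{n-1})/\varepsilon$ arcs whose images at times $0,\dots,n-1$ all have length at most $\varepsilon$. Two states of the same class, in the same covering set, and arriving in the same arc (if $j<n$), are not separated. Hence $s_n(\varepsilon)=O(n\kappa^n)$ for each $\varepsilon$. ∎

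**Lemma 2.** *If measurable functions $g_n\ge0$ satisfy $\int g_n=O(\kappa^n)$, then $\limsup\frac1n\log g_n\le\log\kappa$ almost everywhere.*

*Proof.* The sum $\sum_n g_n/(n^2\kappa^n)$ is integrable, hence finite almost everywhere. ∎

## 3. Entropy of the Excitatory-Inhibitory Pair

On the top edge, the inhibitory neuron begins to saturate at the point $(u,1)$, and the input $p$ at that point is $v$, where

$$u=k'+\frac1b,\qquad v=a(u-k)=\frac ab+a(k'-k).$$

The exceptional parameter region is

$$\mathcal S:\qquad k<k',\qquad a<bk',\qquad v<u<1. \tag{4}$$

**Theorem 1.** *Consider the zero-threshold pair (1).*

1. *Outside $\mathcal S$, we have $L_n=O(2^n)$ and $h\le\log2$.*
2. *In $\mathcal S$, the origin is asymptotically stable and $h<\log(1+\sqrt2)$.*
3. *For each $\delta>0$, there is a nonempty open set of parameters on which $h>\log(1+\sqrt2)-\delta$.*

Note that (4) forces $b>a$. The survey of the $(k,k')$-plane in [1] was made at $a=4$, $b=2$, and therefore lies entirely outside $\mathcal S$. The proof is divided into three cases.

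### 3.1. $k\ge k'$

By (2), region $B$ is empty. Call a segment *shallow* if it has a direction vector $(dx,dy)$ with

$$dx\ge0,\qquad x\,dy-y\,dx\le0.$$

The second expression is constant along the segment. Segments of the top and bottom edges are shallow with direction $(1,0)$, and segments of the right edge are shallow with direction $(0,-1)$.

Suppose a shallow segment meets a live region. At a live point $x>ky\ge k'y$, so $dy\le(y/x)\,dx$ gives $k\,dy\le dx$ and $k'dy\le dx$. Thus $p$ and $q$ are both nondecreasing along the segment. It cannot then meet both $T$, where $p<1\le q$, and $R$, where $q<1\le p$. So it has at most two live parts.

The images of these parts are points or shallow segments. This is clear for $T$ and $R$. For $I$, it follows from $dp\ge0$ and

$$p\,dq-q\,dp=(\det W)(x\,dy-y\,dx)\le0.$$

The number of live words on each edge therefore at most doubles at each step, and (3) gives $L_n=O(2^n)$.

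### 3.2. $k<k'$, outside $\mathcal S$

A segment may now have three live parts, so the images will be followed in larger units.

For finite collections of polygonal paths in $Q$, write $\Gamma\le\Gamma'$ if $\Gamma$ passes through each point at most as often as $\Gamma'$. Exceptions are allowed on the left edge and at finitely many other points. Write $+$ for union with multiplicity. The relation $\le$ is preserved by $F$. Since $F$ is Lipschitz and collapses the left edge, ignoring that edge does not affect a bound $L_n=O(2^n)$.

A *loop* is the boundary of a convex polygon $C$ with $0\in C\subseteq Q$. Degenerate polygons are allowed, the boundary of a segment being that segment run twice. A loop has length at most $4$.

**Lemma 3.** *Let $k<k'$.*

*(a) The image of a loop is at most a loop plus two copies of a single edge. If $R$ is empty, this edge can be taken to be the top or the bottom one.*

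*(b) The image of the bottom edge is at most a loop.*

*(c) If $E$ is the top or right edge, then $F(E)$ is at most a loop plus $F(E\cap T)$.*

*Proof.* (a) Let the loop be $\partial C$. Put $K=WC$ and $C'=K\cap Q$, both convex and containing $0$. The image is obtained by applying $\sigma$ to both coordinates of $\partial K$. In the open square it agrees with $\partial C'$.

Let $w$ be a point of the bottom, top or right edge, other than a corner. The points sent to $w$ by $\sigma$ form the outward perpendicular ray from $w$. Apart from finitely many $w$, this ray meets $\partial K$ at most twice, and one of the following holds.

- The point $w$ is interior to $K$. The ray meets $\partial K$ once, and $w\in\partial C'$.
- A side of $K$ runs along the edge through $w$. If $K$ extends to the inner side of the edge, there is again one meeting, and $w\in\partial C'$. Otherwise $0\in K$ forces the edge to be the bottom one. Then $C'$ is a segment, and $\partial C'$ passes through $w$ twice.
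- The point $w$ is outside $K$. If its ray meets $K$, we call $w$ an *overhang*.

It remains to show that overhangs occur on only one edge. An overhang at $(p_1,1)$ means that the slice $K\cap\{p=p_1\}$ is nonempty and lies in $\{q>1\}$. Scaling towards $0$ shows that every point of $K$ with $p\ge p_1$ has $q>1$. In the same way, an overhang at $(p_2,0)$ implies that every point of $K$ with $p\ge p_2$ has $q<0$.

These two situations exclude each other, since $K$ would contain a point with $p=\max(p_1,p_2)$. Either one excludes an overhang on the right edge, which requires a point of $K$ with $p>1$ and $0<q<1$. Such a point also requires $R$ to be nonempty.

(b) The image starts along the ray through $(a,b)$. If it reaches the top or right edge, it continues along that edge towards $(1,1)$. It lies on the boundary of a triangle with a vertex at $0$.

(c) The segment $WE$ lies on a line of positive slope. This line crosses $q=0$ at $p=a(k'-k)>0$ for the top edge, and at $p=a(1-k/k')>0$ for the right edge. Let $H$ be the closed half-plane above the line; it contains $0$.

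Points coming from $B$ are moved up by $\sigma$, points from $R$ are moved left, and points from $I$ are not moved. All three parts therefore land, without overlap, on the boundary of $H\cap Q$. ∎

We apply the lemma repeatedly, starting from the loop $\partial Q$. Let $\ell_n$ and $e_n$ count the loops and whole edges obtained after $n$ steps. Leaving aside the extra terms $F(E\cap T)$, we may take

$$\ell_{n+1}=\ell_n+e_n,\qquad e_{n+1}=2\ell_n,$$

so that $2\ell_n+e_n=2^{n+1}$.

Only the top edge can contribute an extra term. Indeed, if $R$ is empty, the right edge never arises. If $z\in R$ and $z'\in T$, then $z-z'=(\Delta x,\Delta y)$ satisfies

$$\Delta x-k\,\Delta y>0>\Delta x-k'\Delta y.$$

Hence $\Delta y>0$ and $\Delta x>0$. So if $R$ is nonempty, neither the top nor the right edge meets $T$.

The top edge meets $T$ where $x\ge u$ and $a(x-k)<1$. This set has positive length only when $u<1$ and $v<1$. Outside $\mathcal S$, two such cases remain.

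**Case $u\le v<1$.** Let $E_0=[u,1]\times\{1\}$. Each extra term is at most $E_0$, and $F$ maps $E_0$ monotonically into itself. At time $n$, the extra terms amount to at most $e_0+\dots+e_{n-1}=O(2^n)$ copies of $E_0$.

**Case $v<u<1$ and $bk'\le a$.** Here a direct count works. For $k<k'$, equation (2) gives

$$q\le1\ \Longrightarrow\ p\le v \qquad\text{on } Q. \tag{5}$$

It also gives $q\le(b/a)p$. Since $v<1$ implies $b>a$, we get $\sigma(q)\le(b/a)\sigma(p)$. Every point of $F(Q)$ thus satisfies $y\le(b/a)x\le x/k'$, and so has $q\ge0$ and $p\ge0$.

On $F(Q)$, therefore, $F=W$ where $q\le1$, and $F=(\sigma(p),1)$ where $q\ge1$. The image of each segment consists of at most two segments, each run once.

In all cases $L_n=O(2^n)$. Together with Section 3.1 and Lemma 1, this proves part 1.

### 3.3. $k<k'$, inside $\mathcal S$

By (5), region $R$ is empty. The live letters are $I$, $B$ and $T$.

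**The quiescent state.** The inequality $v<u$ is equivalent to

$$abk>(a-1)(bk'+1). \tag{6}$$

The characteristic polynomial of $W$ is $(s-a)(s+bk')+abk$. It is negative at $0$ and, by (6), positive at $1$. So $W$ has an eigenvalue $\nu\in(0,1)$, with eigenvector

$$(\xi,1),\qquad \xi=k'+\nu/b<u<1.$$

The other eigenvalue is $a-bk'-\nu<-\nu$. It is negative and dominant, so an orbit of $W$ can stay in the closed positive quadrant only if it lies on the ray through $(\xi,1)$.

Put $\mu=a(a-kb)$. Then $\mu<1$. This is obvious for $a<1$, and otherwise follows from (6) and $bk'>a$.

Near the origin, $F$ equals the positively homogeneous map $\Phi(z)=(Wz)^+$, where $+$ denotes the positive part of each coordinate. An orbit of $\Phi$ either lies on the eigenray or reaches a coordinate axis. The vertical axis is sent to $0$. On the horizontal axis, because $a<bk'$,

$$(x,0)\longmapsto(ax,bx)\longmapsto(\mu^+x,0). \tag{7}$$

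Thus every orbit of $\Phi$ tends to $0$. By compactness, every unit vector in the quadrant has its norm halved within a bounded number of steps. Homogeneity then gives $|\Phi^nz|\le c\,\gamma^n|z|$ for some $c$ and some $\gamma<1$.

The origin is therefore asymptotically stable for $F$. Fix a neighborhood $V$ of it, open in $Q$, whose orbits converge to $0$ and always have $p,q<1$.

**The upper bound.** After the letter $B$, the state is $(x,0)$ with $x>0$, so $BB$ cannot occur. After $BI$, formula (7) and $\mu<1$ show that a live word continues $BIBI\dots$, and contains no further $T$.

Long runs of $I$ have the same effect. The compact sets

$$\{z:\ W^jz\in Q\setminus V\ \text{ for } 0\le j\le m\}$$

decrease with $m$ and have empty intersection. One of them is therefore empty. For this $m$, which we take to be at least $1$, no $T$ can follow a run $I^m$.

Cut a live word after its last $T$. The first part is a concatenation of the *blocks*

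$$I^iT,\qquad I^iBT\qquad(0\le i<m). \tag{8}$$

The remainder is a run of $I$ followed by an initial part of $BIBI\dots$. There are at most $j+1$ remainders of length $j$.

The number $c_n$ of concatenations of total length $n$ satisfies $c_n=\sum_{i<m}(c_{n-i-1}+c_{n-i-2})$. It is therefore of exact order $\kappa_m^n$, where $\kappa_m>1$ solves

$$\sum_{i=0}^{m-1}\left(\kappa^{-i-1}+\kappa^{-i-2}\right)=1. \tag{9}$$

The numbers $\kappa_m$ increase strictly. Their limit solves $\kappa^2=2\kappa+1$, so it is $1+\sqrt2$. By (3) and Lemma 1,

$$h\le\log\kappa_m<\log(1+\sqrt2),$$

which proves part 2.

**The lower bound.** Fix any $m$. We construct a pair in which the blocks (8) can follow one another freely. Take

$$k'=\frac12,\qquad k=\frac12-\frac1{4a},\qquad J=\Big[\frac25,\frac35\Big].$$

The gain $a$ will be chosen large first, and $b$ afterwards. For each block and each $w\in J$, we seek a state $(x_0,1)$, with $x_0$ interior to $J$, that follows the block and ends at $(w,1)$.

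Put $r=w$ for the block $I^iT$, and $r=w/a$ for $I^iBT$. Starting from $y_0=1$, require $i$ linear steps followed by the input $p=r$:

$$x_j-\frac{y_j}2=\frac{y_{j+1}}b,\qquad x_{j+1}=a\Big(x_j-\frac{y_j}2\Big)+\frac{y_j}4\qquad(0\le j<i),$$

$$a\Big(x_i-\frac{y_i}2\Big)+\frac{y_i}4=r. \tag{10}$$

These are $2i+1$ linear equations in $x_0,\dots,x_i,y_1,\dots,y_i$. When $1/b$ is replaced by $0$, they have a unique solution. For $i=0$ it is $x_0=k+r/a$. For $i\ge1$ it is

$$x_j=2^{-j-1}\ \ (j\le i),\qquad y_j=2^{-j}\ \ (j<i),\qquad y_i=\frac{2^{-i-1}-r/a}{k}.$$

As $a\to\infty$, we have $x_0\to1/2$ and $y_i\to2^{-i}$. Also, (10) gives $x_i-y_i/2=(r-y_i/4)/a$. We can therefore fix $a$ so that, for all $i<m$ and $w\in J$:

- $x_0$ is interior to $J$;
- $(x_j,y_j)$ lies in the open square for $1\le j\le i$;
- $x_i-y_i/2$ is positive when $r=w$, and negative when $r=w/a$.

These strict inequalities hold on a compact set of $w$, so they persist with a uniform margin for all large $b$.

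The inhibitory input at step $i$ is $b(x_i-y_i/2)$. For large $b$ and $r=w$, it exceeds $1$, and the next state is $(w,1)$. For $r=w/a$ it is negative, and the next state is $(w/a,0)$. That state is mapped to $(w,1)$ once $bw/a>1$. So every block is realized as required.

Working backwards through a concatenation of blocks, we obtain an orbit that follows it. Different concatenations give different words, since $T$ marks the end of each block. The inhibitory rate equals $0$ after $B$ and $1$ after $T$, and lies in a fixed compact subset of $(0,1)$ after $I$. The $c_n$ orbits are thus $(n+1,\varepsilon)$-separated for a fixed $\varepsilon$, and $h\ge\log\kappa_m$.

The linear systems are nonsingular and all the inequalities are strict, so the conclusion also holds for nearby $(a,b,k,k')$. Letting $m\to\infty$ proves part 3. ∎

Moderate gains already exceed the tent map. Take

$$(a,b,k,k')=(10,\ 100,\ 0.475,\ 0.5).$$

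For $i=0$, we get $x_0=0.475+r/10$, with inhibitory input $10r-2.5$. For $i=1$, we get $y_1=(2.5-r)/3.75$, $x_0=0.5+y_1/100$ and $x_1=0.25+y_1/10$, with inhibitory input $25-40y_1$. All the requirements hold for $m=2$, so $h\ge\log\kappa_2>\log2.14$.

## 4. Lyapunov Exponent of Typical Orbits

The extra entropy does not show up in the exponent of a randomly chosen state.

**Theorem 2.** *For the zero-threshold pair (1), with any $a,b,k,k'>0$, we have $\lambda(z)\le\log2$ for Lebesgue-almost every $z\in Q$. For $(a,b,k,k')=(4,2,1,1)$, equality holds on a set of positive area.*

The equality case is the example of [1], where $x-y\in[0,1/2]$ follows the full tent map. We prove the inequality in three steps.

**Reduction to the boundary.** The states with word $III\dots$ form a convex set. If it has positive area, the powers of $W$ are bounded, and $\lambda\le0$ on it.

For almost every other state, some $F^j$ is affine near that state and takes values in one edge. If this affine map is constant, then $\lambda=-\infty$. Otherwise it pulls null sets of the edge back to null sets of the plane. It is therefore enough to prove

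$$\limsup_{n\to\infty}\frac1n\log|\partial F^n(w)|\le\log2\qquad\text{for almost every } w\in\partial Q, \tag{11}$$

where $\partial$ denotes the derivative along the edge.

Call an open interval $J$ of an edge *tame* if $\operatorname{length}(F^nJ)=O(2^n)$. This length is $\int_J|\partial F^n|$, so Lemma 2 gives (11) on every tame interval. By Theorem 1, this finishes the proof outside $\mathcal S$.

**Tame intervals are dense.** Suppose the parameters lie in $\mathcal S$, and let $J$ be any open interval of an edge.

If some orbit from $J$ converges to $0$, then a subinterval is eventually mapped into $V$. From then on its only live letters are $I$ and $B$, so it is tame by (3).

Otherwise, no image of $J$ meets the segment from $0$ to $(\xi,1)$, because all points of that segment converge to $0$. The segment divides $Q$ into two sides, and each connected set $F^nJ$ lies on one of them. Where $x<\xi y$, we have $q<\nu<1$, so $T$ is excluded. Where $x>\xi y$, we have $q>0$, so $B$ is excluded. Only two live letters are available at each step, and $J$ is tame.

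Let $O$ be the union of all tame intervals. We have shown that $Y=\partial Q\setminus O$ is closed and nowhere dense. Pulling back null sets as before, (11) holds for almost every state whose orbit enters $O$.

**The remaining states.** Let $Z$ consist of the boundary states all of whose visits to $\partial Q$ lie in $Y$. A nowhere dense set can have positive measure, so $Z$ needs a separate argument. We use a principle familiar from the work of Hofbauer and Keller on interval maps [12, 13]: images that stay short are seldom cut.

Choose $\varepsilon>0$ smaller than the distance between any two distinct endpoints of $5$-cylinders on the same edge. An edge interval shorter than $\varepsilon$ then meets at most three $5$-cylinders. Since $O$ is open and dense, there is also an $\eta>0$ such that every edge interval of length at least $\varepsilon$ has a fraction at least $\eta$ in $O$.

Let $w$ be a density point of $Z$ that is interior to all its cylinders $C_n$. If the lengths of the $C_n$ do not tend to zero, then $|\partial F^n(w)|\le\sqrt2/|C_n|$ is bounded, and (11) holds.

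Otherwise, the fraction of $C_n$ occupied by $Z$ tends to $1$. Whenever the $n$th letter is not $I$, the map $F^n$ sends $C_n$ affinely into an edge and sends $Z\cap C_n$ into $Y$. Consequently, for some $n_0$,

$$\operatorname{length}(F^nC_n)<\varepsilon\quad\text{whenever $n\ge n_0$ and the $n$th letter is not } I. \tag{12}$$

Fix $n_0$, and count the words of states satisfying (12). After the first $n_0$ letters, divide the word into groups. Each group consists of a possibly empty run of $I$, one other letter, and five further letters.

Given the preceding letters and the length of the run, there are at most eight choices for the other letter. By (12), there are then at most three choices for the five letters that follow. So there are at most $24$ groups of each length $j\ge6$. Since

$$\sum_{j\ge6}24\cdot2^{-j}=\frac34<1,$$

induction gives at most $2^n$ sequences of complete groups with total length $n$. An unfinished group of given length has at most $9^5$ possibilities. Hence there are $O(2^n)$ words of length $n$ in all.

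The integral of $|\partial F^n|$ over an $n$-cylinder is at most $\sqrt2$. Lemma 2 now gives (11) on the set of states satisfying (12). Taking the union over $n_0$ completes the proof. ∎

## 5. Thresholds and Larger Networks

Consider $N\ge2$ neurons with arbitrary weights and thresholds,

$$F(\mathbf x)=\sigma(\mathbf W\mathbf x-\boldsymbol\theta),\qquad \mathbf x\in[0,1]^N.$$

Here the usual count of linear pieces along a line [9, 10] is already sharp.

**Theorem 3.** *For every such network, $\lambda\le\log(2N-1)$ almost everywhere. Equality holds on a set of positive volume for a network with $N-1$ excitatory neurons, one inhibitory neuron and unequal nonzero thresholds.*

*Proof.* Along a line, each output has at most two corners. This gives at most $2N+1$ affine pieces, and the two unbounded pieces are constant. The $n$th image of a segment therefore consists of at most $(2N-1)^n$ segments, each of length at most $\sqrt N$. Integrating over segments parallel to the $i$th axis gives

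$$\int|\partial_iF^n|\le\sqrt N\,(2N-1)^n,$$

and Lemma 2 applies.

For equality, we use a sawtooth. Put $M=2N-1$ and

$$s=1+2\sum_{j=1}^{N-1}x_j-My,\qquad x_j'=\sigma(Ms-2j+1),\qquad y'=\sigma(s),$$

where primes denote the next state. On $0\le s\le1$, the variable $s$ follows a map with $M$ branches of slope $\pm M$, each onto $[0,1]$. Hence $\|DF^n\|\ge M^n$ almost everywhere on the set $0<s<1$. ∎

For $N=2$, this network is an excitatory-inhibitory pair with exponent $\log3$. Its entropy is at least $\log3$, because the three-branch sawtooth is a factor of its restriction to $0\le s\le1$. The assumption of zero thresholds thus cannot be dropped from Theorem 1 or Theorem 2.

## 6. Discussion and Open Questions

The construction of Section 3.3 has a direct meaning for **sequence generation**. The letters $B$, $I$ and $T$ say that the inhibitory neuron will next be silent, partly active or saturated. Consider any periodic pattern in which silence is always followed by saturation, and partial activity lasts fewer than $m$ steps at a time.

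The blocks of such a pattern define an affine map of $J$ into its interior. The fixed point of this map gives a periodic orbit with that pattern, which is unstable because the map is a contraction. A single pair carries all these orbits at once. Its repertoire of sequences can therefore grow at nearly $\log_2(1+\sqrt2)\approx1.27$ bits per step, although errors in a typical run grow by at most one bit per step.

Several questions remain. Condition (4) is necessary for $h>\log2$, but the exact set of parameters where this happens has not been determined. The pair with a common nonzero threshold, also considered in [1], lies between the settings of Sections 3 and 5, and its sharp constants are not found here. The same is true of zero-threshold networks with three or more neurons. Their saturated states fill faces of dimension at least two, so the planar argument of Lemma 3 would need a replacement.
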